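# On the Time–Space Complexity of Courcelle's Theorem, Default Logic and Autoepistemic Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Courcelle's Theorem and its logspace version decide MSO-properties of structures of bounded tree width in linear time and in logarithmic space, but by two different algorithms. We study what a single algorithm can achieve when the structure has unary and binary relations and is given by read-only adjacency arrays. For connected structures of bounded degree and bounded tree width we obtain a deterministic algorithm that runs in time $O(n)$ and space $O(n^\varepsilon)$, for every $\varepsilon>0$.

If either connectivity or the degree bound is dropped, then the hardest MSO-properties take time $\Theta(n\log(n/S))$ for zero-error randomized algorithms with $O(S)$ bits. The upper bound holds for $\sqrt n\log n\le S\le n/\log n$, and down to $S=n^\varepsilon$ if the degree is bounded. The lower bound is unconditional and holds for $\log n\le S\le n/2$. For a sufficiently large constant tree width and degree, these results carry over to propositional implication, extension existence in default logic, and expansion existence in autoepistemic logic.

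## 1 Introduction

Default logic [30] and autoepistemic logic [28] are two of the central formalisms of non-monotonic reasoning. Their basic decision problems are complete for the second level of the polynomial hierarchy [19]. Bounded tree width is a standard way around this hardness [20, 17]. Meier, Schmidt, Thomas and Vollmer [27] encoded these problems in monadic second-order logic (MSO). For bounded tree width they derived a linear time bound from Courcelle's Theorem [12, 6] and a logarithmic space bound from the theorem of Elberfeld, Jakoby and Tantau [14].

The two bounds belong to different algorithms. The first stores a whole tree decomposition, and the second takes polynomial time with an exponent that depends on the width. Between these extremes, Kammer, Meintrup and Sajenko [22] compute tree decompositions with $O(n)$ bits in time $O(n\log\log n\log^* n)$. Izumi and Otachi [21] use $o(n)$ bits, but at least quadratic time. Recent work on the linear time bound improves its dependence on the parameters [25]. In this paper we ask how fast an algorithm can be if it has far too little memory to hold its input.

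Our first result is that linear time is compatible with space $n^\varepsilon$, for every $\varepsilon>0$, on connected structures of bounded degree and bounded tree width (Theorem 5). The algorithm is deterministic and is not given a decomposition. It builds connected sets that have a constant boundary and cannot be enclosed in any small set with few neighbours. A small part of the graph has room for only few such sets, so they can serve as the vertices of the same construction at a larger scale. At a single scale we use the local augmenting-path technique of Chechik et al. [10] and Forster et al. [18]. Local searches for sets with few neighbours also underlie the partitioning oracle of Edelman et al. [13].

Our second result covers the remaining structures of bounded tree width. We give a zero-error algorithm with $O(S)$ bits and expected time $O(n\log(n/S))$ (Theorem 7). It works for $\sqrt n\log n\le S\le n/\log n$, and for $n^\varepsilon\le S\le n/\log n$ if the degree is bounded. The logarithmic factor is spent on finding many small components and handling each of them once, as in cycle leader algorithms for permutations [24, 16].

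In a third part we show that this factor is necessary for zero-error algorithms as soon as either hypothesis of the first result is dropped (Theorem 11). The hard problem is to detect an even cycle in a graph of degree two. Lower bounds of the form $\Omega(n\log(n/S))$ are known for other decision problems [5], by the rectangle method [9, 3, 1]. Beame, Liew and Pătraşcu [4] point out that this method alone cannot handle a problem that is easy both nondeterministically and co-nondeterministically, and ours is such a problem. We combine it with a progress argument in the style of Borodin and Cook [8] and with a theorem of Cibulka [11] on sets of permutations.

Finally we transfer all bounds to the three problems studied in [27] (Theorem 13). In particular, no single algorithm achieves both the time bound and the space bound stated there.

## 2 Preliminaries

*Complexity Theory.* We use the word RAM with $\Theta(\log n)$-bit words and read-only input. Space is the number of writable bits, registers included. A *zero-error* algorithm is randomized, always answers correctly and always respects its space bound. Its time is the expected time on the worst input. Deterministic algorithms are a special case.

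The input is a structure $\mathcal A$ with universe $V=[n]$ over a fixed vocabulary of unary and binary relations. Degree, connectivity and tree width refer to its Gaifman graph $G$. A *probe* at $v$ returns either the degree of $v$ and the atomic facts about $v$, or the $i$-th neighbour of $v$ and the atomic facts about this pair. Bounds $k$ on the tree width and $\Delta\ge1$ on the degree are promises. Constants in upper bounds may depend on $k$, $\Delta$, $\varepsilon$ and the MSO-sentence.

Our algorithms keep sets of vertices in dictionaries. Randomized algorithms use hashing, with constant expected time per operation and $O(1)$ words per key. Deterministic algorithms use tries of constant depth and fan-out $n^\delta$ with lazily initialized arrays. These take constant time per operation and $O(n^\delta)$ words per key, for any fixed $\delta>0$.

*Tree width.* A tree decomposition assigns bags of vertices to the nodes of a tree, such that every edge lies in a bag and the bags containing any given vertex form a nonempty subtree. The tree width is at most $k$ if this is possible with bags of size at most $k+1$. Such graphs have at most $kn$ edges and are closed under minors.

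We write $N(P)$ for the set of neighbours of $P$ outside $P$, and $e(P,X)$ for the number of edges between disjoint sets $P$ and $X$. Throughout,
$$b:=2k+2 .$$
The following form of protrusion decomposition is standard, cf. [7].

**Lemma 1.** *Let $H$ have tree width at most $k$ and non-negative vertex weights of total $w$, and let $t>0$. Then $V(H)$ can be partitioned into a set $Y$ with $|Y|\le bw/t$ and $O(1+w/t)$ parts, such that every part $P$ has weight less than $t$, $N(P)\subseteq Y$ and $|N(P)|\le b$. For weights in $\{0,1\}$ this takes linear time.*

*Proof.* Take a rooted binary tree decomposition of width $k$ [6], and charge the weight of each vertex to the topmost node containing it. Going bottom-up, mark a node and cut off its subtree whenever the weight remaining in that subtree is at least $t$. This marks at most $w/t$ nodes. Closing the marked set under least common ancestors at most doubles it.

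Let $Y$ be the union of the marked bags. The unmarked nodes form $O(1+w/t)$ subtrees, each with charged weight less than $t$ and adjacent to at most two marked nodes. For each of them, the vertices in its bags that are not in $Y$ form a part. ∎

*MSO-Types.* The *$q$-type* of a structure with a tuple of distinguished elements is the set of MSO-formulae of quantifier rank at most $q$ that the tuple satisfies. For tuples of bounded length there are finitely many $q$-types of finite structures. We fix a finite *representative* of each and use two known facts.

- On structures of bounded tree width, the $q$-type can be computed deterministically in linear time, and hence with a linear number of words [12, 6].
- Suppose an induced substructure is attached to the rest of a structure only through its distinguished elements. Replacing it by the representative of its $q$-type preserves the $q$-type of the whole. This remains true if the whole has distinguished elements, provided that none of them is an undistinguished element of the replaced part [26, 2].

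*Default Logic.* A default theory $(W,D)$ consists of a set $W$ of formulae and a set $D$ of defaults $\frac{\alpha:\beta}{\gamma}$. For a set $E$ of formulae, $\Gamma(E)$ is the least deductively closed superset of $W$ that contains $\gamma$ whenever $\frac{\alpha:\beta}{\gamma}\in D$, $\alpha\in\Gamma(E)$ and $\neg\beta\notin E$. A *stable extension* is a set $E=\Gamma(E)$, and EXT asks whether one exists.

*Autoepistemic Logic.* Here formulae $\mathsf L\varphi$ are allowed and are treated as atoms. Given a set $\Sigma$ of formulae, let $\Lambda$ contain exactly one of $\mathsf L\varphi$ and $\neg\mathsf L\varphi$ for every subformula $\mathsf L\varphi$. Then $\Lambda$ is *$\Sigma$-full* if $\mathsf L\varphi\in\Lambda$ holds exactly when $\Sigma\cup\Lambda\models\varphi$. Stable expansions of $\Sigma$ correspond to $\Sigma$-full sets [29], and EXP asks whether one exists. Finally, IMP asks whether $F\models F'$ for two sets of propositional formulae.

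## 3 Escaping Sets

In this section $H$ is any graph, possibly with parallel edges, with integer vertex weights $1\le w(u)\le M$. We assume that $w(u)$ can be read in constant time and that the neighbours of $u$ can be listed in time $O(w(u))$. Dictionary operations count as single steps.

Suppose we have stored sets $U$ and $B$ with $|B|\le b$, and a vertex $x\in B$. We assume that either $U$ is nonempty and connected with $B=N(U)$, or $U=\emptyset$ and $B=\{x\}$. An *enlargement* is a connected set $P\supseteq U\cup\{x\}$ with $|N(P)|\le b$. Its *cost* is $w(P\setminus U)$. The next lemma adapts the local cut algorithms of [10, 18].

**Lemma 2.** *Given $\nu\ge1$, one can deterministically, in time $O(\nu)$, either fail or list $P\setminus U$ and $N(P)$ for an enlargement $P$ of cost at most $(b+1)\nu$. The procedure does not fail if an enlargement of cost at most $\nu$ exists.*

*Proof.* Consider the implicit network with a source $s$ and nodes $u^-,u^+$ for all $u\notin U$. The arcs $u^-\to u^+$ have capacity one. The following arcs have infinite capacity: $u^+\to v^-$ for adjacent $u,v$; the arc $s\to x^+$; and $s\to u^-$ for $u\in B$. The node $u^+$ has weight $w(u)$, and all other nodes have weight zero.

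We describe a recursion of depth at most $b$. At depth $i$ we have sent $i$ units from $s$ to various nodes. We grow a search tree from $s$ in the residual network and stop as soon as its weight exceeds $(b+1)\nu$. This takes time $O(\nu)$, because the scanned nodes $u^+$ have total weight at most $(b+1)\nu$, and each node $u^-$ has at most $b+1$ outgoing residual arcs.

Suppose the search is exhausted before the limit is exceeded. Then no residual arc leaves the set of reached nodes. The total capacity of the arcs leaving this set therefore equals the net flow out of it, which is at most $i\le b$. Let $P_1$ consist of $U$ and all $u$ for which $u^+$ is reached. Then $x\in P_1$. For every $u\in N(P_1)$ the arc $u^-\to u^+$ leaves the reached set, so $|N(P_1)|\le b$. We return the component of $P_1$ that contains $U\cup\{x\}$, which we find by a search in $P_1\setminus U$ from $B\cap P_1$.

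Suppose the limit is exceeded. If $i=b$, this branch fails. Otherwise we go through the search tree bottom-up, marking a node and cutting off its subtree whenever the remaining weight of the subtree exceeds $\nu$. This marks at most $b+1$ nodes, since the tree has weight at most $(b+1)\nu$ without its last node. Every subtree that avoids the marked nodes has weight at most $\nu$. For each marked node in turn, we send one unit to it along the tree, recurse, and undo the change. The recursion has constant size.

Now let $P$ be an enlargement of cost at most $\nu$, and put
$$\hat P=\{s\}\cup\{u^-,u^+\mid u\in P\setminus U\}\cup\{u^-\mid u\in N(P)\}.$$
This set has weight at most $\nu$, and the capacity leaving it is at most $b$. We claim that there is a branch on which the residual capacity leaving $\hat P$ is at most $b-i$ at depth $i$.

Assume this holds at depth $i<b$ and the limit is exceeded. The nodes of the search tree outside $\hat P$ form at most $b$ subtrees, since each is entered by a different residual arc leaving $\hat P$. If none of them contained a marked node, the whole tree would have weight at most $\nu+b\nu$. So some marked node lies outside $\hat P$, and sending a unit to it lowers the residual capacity by one. This proves the claim.

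On this branch the search is confined to $\hat P$ at depth $b$ at the latest, and is then exhausted. ∎

Call a set *$M$-escaping* if it is not contained in any set $P$ with $w(P)\le M$ and $|N(P)|\le b$. An escaping set need not be heavy. It may instead lie at a place where the graph branches in many directions. This freedom lets us find one near every vertex.

**Lemma 3.** *Given a vertex $v$, one can deterministically compute, in time $O(M)$, a connected set $Z\ni v$ and a subset $B\subseteq Z$ such that*

1. *$w(Z)\le(3b+3)M$, $|B|\le b$, and every edge leaving $Z$ starts in $B$;*
2. *$Z$ is a component of $H$ or is $M$-escaping.*

*Proof.* Start with $U=\emptyset$ and $B=\{v\}$. While $B\ne\emptyset$ and $w(U)\le M$, pick $x\in B$ and apply Lemma 2 with $\nu=1,2,4,\dots$, up to the first power of two that is at least $M$. At the first success, replace $U$ by the enlargement and $B$ by its neighbourhood. If all attempts fail, leave the loop. Return $Z=U\cup B$.

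An enlargement first found with parameter $\nu$ has cost more than $\nu/2$. Hence the time spent on it is linear in the weight gained. At the end $w(U)\le M+2(b+1)M$ and $w(B)\le bM$, which gives (1) and the time bound.

If $B=\emptyset$, then $Z$ is a component. If $w(U)>M$, then $Z$ is escaping. In the remaining case no enlargement of cost at most $M$ exists. Then $Z$ is escaping too: if $Z\subseteq P$ with $w(P)\le M$ and $|N(P)|\le b$, the component of $P$ containing $Z$ would be such an enlargement. ∎

## 4 Connected Structures of Bounded Degree

Let $G$ have tree width at most $k$ and degree at most $\Delta$, and fix a quantifier rank $q$. The *portals* of a set $Z\subseteq V$ are its vertices with a neighbour outside $Z$. The *description* of $Z$ consists of the edges leaving $Z$, with their atomic facts, and the $q$-type of $\mathcal A[Z]$ with the portals distinguished. If a constant number of edges leave $Z$, then its description takes $O(1)$ words, however large $Z$ is.

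We shall apply Lemma 3 to graphs whose vertices are such sets. New sets must avoid the set $X$ of vertices already in use, and we must keep the number of edges into $X$ constant as well. Accordingly, call $P\subseteq V\setminus X$ an *$(m,c)$-region of $G-X$* if $|P|<m$, $e(P,X)<c$, and $P$ has at most $b$ neighbours in $G-X$.

**Lemma 4.** *For every $j\ge0$ there are constants $a_j,\Delta_j\ge1$ and a deterministic procedure $E_j$ with the following property, where $c_j:=2ba_j$. Given an integer $R\ge2$, a set $X$ and a vertex $v\notin X$, the procedure computes the description of a connected set $Z\subseteq V\setminus X$ containing $v$ such that*

1. *at most $\Delta_j$ edges of $G$ leave $Z$, and at most $a_j$ of them end outside $X$;*
2. *$Z$ is a component of $G-X$, or is not contained in any $(R^j,c_j)$-region of $G-X$.*

*It takes time $O(R^j)$ and uses $O(R)$ words and dictionary entries. It accesses $X$ only by membership tests for vertices that have a neighbour outside $X$.*

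*Proof.* For $j=0$ return $\{v\}$, with $a_0=\Delta_0=\Delta$. Condition (2) holds because a $(1,c_0)$-region is empty. Now assume $E_j$ is given. Put $a_{j+1}=b\Delta_j$, which also fixes $c_{j+1}$.

Consider the following way to partition the component of $v$ in $G-X$ into *pieces* $U_1,U_2,\dots$. Let $X_i=X\cup U_1\cup\dots\cup U_{i-1}$. The piece $U_i$ is the result of $E_j$ on $X_i$ and a start vertex. For $i=1$ the start vertex is $v$. For $i>1$ it is any vertex outside $X_i$ that is adjacent to an earlier piece. By (1), every piece has at most $a_j$ edges to later pieces.

Let $H$ arise from this component by contracting the pieces. It has tree width at most $k$ and degree at most $\Delta_j$. Give its vertices the weights
$$w(U_i)=1+R\cdot e(U_i,X).$$

**Claim.** There is a constant $K$, independent of the start vertices, with the following property. For every $(R^{j+1},c_{j+1})$-region $P$ of $G-X$, the set of pieces contained in $P$ has weight at most $KR$ and at most $b$ neighbours in $H$.

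**Proof of Claim.** We may assume that $P$ lies in the component of $v$. Let $N(P)$ refer to $G-X$. Since pieces are connected, a piece that meets $P\cup N(P)$ is contained in $P$ or meets $N(P)$. This proves the bound on the neighbours.

Call a piece *live* if it has an edge to a later piece. Let $s$ be the number of live pieces that meet $P\cup N(P)$. Define auxiliary weights on $G[P\cup N(P)]$ as follows. Vertices of $N(P)$ get weight $1$, and $u\in P\cap U_i$ gets weight
$$\frac1{R^j}+\frac{e(\{u\},X_i)}{c_j}.$$
An edge counted here either ends in $X$, or joins one of the $s$ live pieces to a later piece. So the total auxiliary weight is at most $b+R+(c_{j+1}+a_js)/c_j$. Apply Lemma 1 with $t=1$. The resulting set $Y$ contains $N(P)$.

Each of the $s$ live pieces meets $Y$. Otherwise such a piece $U_i$ would lie in a single part $P_0\subseteq P$. As $P_0$ has auxiliary weight less than one, we would have $|P_0|<R^j$ and $e(P_0\setminus X_i,X_i)<c_j$. Thus $P_0\setminus X_i$ would be an $(R^j,c_j)$-region of $G-X_i$ containing $U_i$. This contradicts (2), because a live piece is not a component of $G-X_i$.

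By the choice of $c_j$ we obtain
$$s\le|Y|\le b\,(b+R+c_{j+1})+\frac s2 ,$$
so $s=O(R)$. Every piece in $P$ other than $U_1$ is adjacent to an earlier piece, which is one of the $s$ live pieces. Hence $P$ contains at most $1+a_js$ pieces. Their weight is at most $1+a_js+Rc_{j+1}=O(R)$. This proves the claim.

We may take $K$ to be an integer with $K\ge1+\Delta_j$, so that all weights in $H$ are at most $M:=KR$. The procedure $E_{j+1}$ computes $U_1$ and runs Lemma 3 on $H$ from $U_1$, generating pieces on demand.

To do so, it stores the descriptions of the pieces generated so far, and a dictionary that maps their portals to them. When the algorithm follows an edge from a piece to a vertex $u$, we test whether $u$ lies in $X$ or in a stored piece. In the first case the edge is skipped. In the second case $u$ is a portal, and the dictionary gives its piece. Otherwise we generate the next piece by calling $E_j$ with start vertex $u$. The same dictionary, together with the test for $X$, provides the membership tests for $X_i$ that this call needs.

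For the analysis, continue generating pieces after the run has ended, until the component is partitioned. The run is then a run of Lemma 3 on the resulting fixed graph $H$. Let $Z$ be the union of the pieces it returns.

If these pieces form all of $H$, then $Z$ is a component of $G-X$. Otherwise they form an $M$-escaping set, and by the claim $Z$ lies in no $(R^{j+1},c_{j+1})$-region. This is (2). The edges that leave $Z$ and end outside $X$ start in at most $b$ pieces, so there are at most $a_{j+1}$ of them. The weight bound of Lemma 3 gives $e(Z,X)\le(3b+3)K$. Hence (1) holds with $\Delta_{j+1}=a_{j+1}+(3b+3)K$.

It remains to compute the description of $Z$. The edges leaving $Z$ are read off from its $O(R)$ pieces. For the type, replace every piece by its representative and add the atomic facts between portals of different pieces. The resulting structure has size $O(R)$. It has bounded tree width, because the representatives have constant size and $H$ has tree width at most $k$. Its $q$-type, with the portals of $Z$ distinguished, is the type we need, and it is found in time $O(R)$. All stored pieces are then discarded.

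The procedure makes $O(R)$ calls to $E_j$, one after another, and needs $O(R)$ further steps and words. ∎

**Theorem 5.** *Let $k,\Delta,q$ and $\varepsilon>0$ be fixed. There is a deterministic algorithm that, given a structure of tree width at most $k$ and degree at most $\Delta$ and an element $v$, computes the $q$-type of the component $C$ of $v$ in time $O(|C|)$ and space $O(n^\varepsilon)$.*

*In particular, every MSO-property of connected structures of bounded degree and bounded tree width can be decided in time $O(n)$ and space $O(n^\varepsilon)$ simultaneously.*

*Proof.* Let $d=\lceil3/\varepsilon\rceil$. Run $E_d$ with $X=\emptyset$ and $R=2,4,8,\dots$ until no edge leaves the returned set. Once $R^d>|C|$, the set $C$ is itself an $(R^d,c_d)$-region, so Lemma 4 (2) forces the output to be $C$.

The last value of $R$ is at most $2|C|^{1/d}$, and the total time is $O(|C|)$. With tries of fan-out $n^{1/d}$ the space is $O(n^{2/d}\log n)=O(n^\varepsilon)$. ∎

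The elements probed by this algorithm are exactly those of $C$. If descriptions also record cardinalities, it tests connectivity within the same bounds.

## 5 General Structures

We now have to handle many components, and we lack the space to record which ones have been seen. As in [24], each component is handled by its first element in a random order. Limited independence suffices for this, cf. [23].

Let the *items* be elements of a prime field of size $p=n^{O(1)}$. Choose a random polynomial $g$ of degree at most four, and order the items $y$ by the pairs $(g(y),y)$.

**Lemma 6.** *A fixed item precedes $t\ge1$ other fixed items with probability $O(1/t)$.*

*Proof.* Condition on the value $a\in\{0,\dots,p-1\}$ of the fixed item. The other values are uniform and four-wise independent. The number of them below $a$ has mean $m=ta/p$ and fourth central moment at most $m+3m^2$. For $m\ge1$ it is therefore zero with probability at most $4/m^2$. Averaging over $a$, and using $p\ge t$, gives the bound. ∎

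We use this as follows. Consider a search from an item $y$ that is independent of $g$, has at most $m\ge2$ steps, and meets $\Omega(t)$ distinct items in its first $t$ steps. If we abort it at the first item preceding $y$, it takes $O(\log m)$ steps in expectation.

**Theorem 7.** *Let $\varphi$ be an MSO-sentence and let $k$ be fixed. On structures of tree width at most $k$, a zero-error algorithm decides $\varphi$ in time $O(n\log(n/S))$ and space $O(S)$, provided that*

1. *$\sqrt n\log n\le S\le n/\log n$, or*
2. *the degree is bounded and $n^\varepsilon\le S\le n/\log n$ for a fixed $\varepsilon>0$.*

*Proof.* Having tree width at most $k$ is MSO-definable, by finitely many forbidden minors [31]. Let $q$ be at least the rank of such a definition and of $\varphi$.

(1) Let $R=\lfloor n\log n/S\rfloor$. For large $n$ we have $\log n\le R\le\sqrt n$ and $\log R\le2\log(n/S)$. We aim at $O(n/R)$ words and time $O(n\log R)$. Put $w(u)=1+\deg u$ and $n'=w(V)=O(n)$.

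*Finding a separator.* Start with the set $X$ of all vertices of weight more than $R$. Call a component of $G-X$ *large* if its weight exceeds $(3b+3)R$.

In one round we sample a vertex $v$ with probability $w(v)/n'$. This takes expected time $O(R)$ if we store the prefix sums of $w$ at every $R$-th vertex. We test in time $O(R)$ whether $v$ lies in a large component. If so, the round is *active*: we apply Lemma 3 to $G-X$ and $v$ with $M=R$, and add the set $B$ to $X$.

The set $Z$ of an active round is too light to be a large component, so it is $R$-escaping. After the round, no vertex of $Z$ lies in a large component. Hence the sets $Z$ of different rounds are disjoint.

Suppose that at some moment the large components have total weight $\Phi$. Apply Lemma 1 to their union with $t=R$. Every later set $Z$ meets the resulting set $Y$. Otherwise $Z$ would lie in $P\setminus X$ for a part $P$, and would not be escaping. So at most $b\Phi/R$ further rounds are active.

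This has two consequences. First, $|X|=O(n/R)$ at all times. Second, until the total weight of the large components has dropped to $\Phi/2$, each round is active with probability at least $\Phi/(2n')$. The drop therefore takes at most $2bn'/R$ rounds in expectation.

We perform $O((n/R)\log R)$ rounds, in expected time $O(n\log R)$. By Markov's inequality, with probability at least $3/4$ the large components then have total weight at most $n'/R$. Assume that this is the case. Since $R\le n/R$, every component of $G-X$ now fits into memory.

*Listing the components.* The items are the pairs $(u,i)$ with $u\notin X$ and $0\le i\le\deg u$. From each item we start a breadth-first search that lists the items of its component, with $O(1)$ steps per item. We abort the search when it meets an item preceding its start. Exactly one search per component finishes. By Lemma 6 the expected total time is
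$$O\big(n'\log R+(n'/R)\log n\big)=O(n\log R).$$

*Combining the components.* We maintain a structure $\mathcal K$ containing $X$, initially $\mathcal A[X]$. The invariant is that $\mathcal K$, together with the components not yet listed and their edges to $X$, has the $q$-type of $\mathcal A$. In particular $\mathcal K$ has tree width at most $k$. When a search finishes, we add its component and the edges from it to $X$ to $\mathcal K$.

Whenever at least $n/R$ elements have been added since the last compression, we compress $\mathcal K$. We apply Lemma 1 with weight one on $X$, weight zero elsewhere and $t=1$, so that $X\subseteq Y$. For every part $P$ we replace $\mathcal K[P\cup N(P)]$, with $N(P)$ distinguished, by its representative. This preserves the invariant, takes linear time, and leaves $O(1+|X|)$ elements.

Thus $\mathcal K$ always has size $O(n/R)$, and all compressions together take time $O(n)$. At the end we evaluate $\varphi$ on $\mathcal K$.

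Any answer obtained in this way is correct. We restart whenever an attempt is about to exceed a sufficiently large constant multiple of the intended time or space. Each attempt then succeeds with probability at least $1/2$.

(2) By (1) it suffices to achieve time $O(n\log n)$ in space $O(n^\varepsilon)$. Now the items are the vertices. From each vertex $v$ we run the algorithm of Theorem 5, and abort it when it probes a vertex preceding $v$. Exactly one run per component finishes. We combine the resulting types by the finite table for disjoint unions.

It remains to check that a run probes $\Omega(t)$ distinct vertices in its first $t$ steps. Let $Q$ consist of $v$ and these vertices, and delete all edges not incident with $Q$. On the new structure the first $t$ steps are the same, and the component of $v$ has at most $(\Delta+1)|Q|$ elements. Theorem 5 gives $t=O(|Q|)$. Hence every run takes expected time $O(\log n)$. ∎

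## 6 Lower Bounds

A *signed permutation* $z=(\pi,x)$ consists of a permutation $\pi$ of $[n]$ and labels $x\in\{0,1\}^n$. Its *arcs* are the triples $(v,\pi(v),x_v)$. A *query* names a point and reads either the arc leaving it or the arc entering it. A cycle is *odd* if the sum of its labels is odd, and $z$ is *odd* if all its cycles are.

A *program* of length $T$ and width $2^S$ is a levelled deterministic branching program with $T$ levels of queries and at most $2^S$ nodes per level. Its last level consists of accepting and rejecting nodes. It is *sound* if every signed permutation it accepts is odd. A sound program reads every arc of an input that it accepts, since otherwise one label could be flipped.

Both oddness and its negation are easy for nondeterministic machines. One guesses the least points of the cycles in increasing order, walks around each cycle once, and checks that the lengths add up to $n$. A lower bound must therefore use the difficulty of finding the cycles.

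Let $L$ be a sufficiently large integer with $L^{20}\le n$, and put
$$h=\lfloor n/L^2\rfloor,\qquad\theta=\frac n{4L},\qquad\lambda=\frac h{2L}\le\frac{2\theta}{L^2}.$$
Let $\mu$ be the distribution on odd signed permutations in which an input with $c$ cycles has probability proportional to $(2\theta)^c$. Under $\mu$, the permutation $\pi$ has the Ewens distribution with parameter $\theta$ [15]. A cycle is *short* if it has at most $L$ arcs.

**Lemma 8.** *Let $z$ be drawn from $\mu$.*

1. *With probability at least $7/8$, the input $z$ has at least $(\theta/4)\ln L$ short cycles.*
2. *Fix a decision tree of depth $h$, and let $a(C)$ be the fraction of the arcs of a cycle $C$ that it reads on $z$. With probability at least $1-2e^{-\lambda}$,*
$$\sum_{C\text{ short}}a(C)^2\le7\lambda\qquad\text{and}\qquad\sum_{C\text{ short}}a(C)\le7\lambda\ln L .$$

*Proof.* See Appendix A. ∎

Two bijections $\sigma,\sigma'$ between sets of size $d$ have a *reverse* if $\sigma(i)=\sigma'(j)$ and $\sigma(j)=\sigma'(i)$ for some $i\ne j$.

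**Lemma 9 (Cibulka [11, Theorem 1.1]).** *There is an absolute constant $K_0$ such that a set of such bijections, no two of which have a reverse, has at most $K_0^d\,d^{d/2}$ members.*

**Lemma 10.** *Let $S\ge1$. Suppose that a random sound program of length $T$ and width $2^S$ accepts each odd input with probability at least $1/2$. Then $T\ge n$ and $T=\Omega(n\log(n/S))$.*

*Proof.* We have seen that $T\ge n$, so we may assume that $L=\lfloor(n/S)^{1/20}\rfloor$ is large. Put $r=\lfloor L^2\ln L/224\rfloor$. Then $rh=\Omega(n\log(n/S))$. By averaging and padding, it suffices to show that a sound program of length $rh$ accepts with probability less than $1/2$ under $\mu$.

Cut the program into $r$ *segments* of length $h$. The *trace* of an input is the sequence of nodes in which its segments end. Each node at the start of a segment defines a decision tree of depth $h$. Call an input *typical* if it satisfies the conclusion of Lemma 8 (1), and that of Lemma 8 (2) for all these trees. There are at most $r2^S$ trees, and $\lambda\ge SL^{17}/4$. Hence an input is typical with probability at least $3/4$. We show that the typical accepted inputs have probability less than $1/4$.

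*Splitting cycles.* Let $z$ be typical and accepted, with $m$ short cycles. Then $7\lambda r\le(\theta/16)\ln L\le m/4$. Choose a short cycle uniformly, and then two of its arcs $e,f$ uniformly and independently.

By the first sum in Lemma 8 (2), some segment reads both $e$ and $f$ with probability at most $1/4$. By the second sum, the expected number of segments reading $e$ or $f$ is at most $\frac12\ln L$. So this number exceeds $2\ln L$ with probability at most $1/4$. Therefore at least $m/2$ short cycles contain arcs $e,f$ that are read by disjoint sets of segments of total size at most $2\ln L$. These two arcs are distinct, because every arc is read.

Colour the segments red and blue at random. For each of these cycles, with probability at least $2^{-2\ln L}\ge L^{-2}$, only red segments read $e$ and only blue segments read $f$. Hence some colouring has this property for at least
$$d:=\lfloor n/(32L^3)\rfloor$$
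cycles. Fix such a colouring for $z$, and $d$ such cycles with their pairs of arcs. Let $I$ be the set of tails of the arcs $e$, and $J$ the set of tails of the arcs $f$.

*Signatures.* The *signature* of $z$ consists of its trace, the colouring, the sets $I$ and $J$, all labels, and the restriction of $\pi$ to $[n]\setminus(I\cup J)$. This restriction consists of cycles, $d$ paths ending in $I$, and $d$ paths ending in $J$. Given its signature, $z$ is determined by the bijection $\sigma$ that maps each $I$-path to the $J$-path on the same cycle.

Suppose that $z$ and $z'$ have the same signature, with bijections $\sigma$ and $\sigma'$. Let $y$ consist of their common restriction, the arcs of $z$ with tails in $I$, and the arcs of $z'$ with tails in $J$. This is a signed permutation. It contains every arc that a red segment reads on $z$, and every arc that a blue segment reads on $z'$. So $y$ follows the common trace and is accepted.

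If $\sigma$ and $\sigma'$ had a reverse at the $I$-paths $P$ and $P'$, then $y$ would contain the cycle formed by $P,\sigma(P),P',\sigma(P')$. The points of this cycle are those of two odd cycles of $z$, so its label sum would be even. This contradicts soundness. By Lemma 9, at most $K_0^dd^{d/2}$ inputs share a signature.

*Counting.* A *completion* of a signature is an odd input obtained by pairing its $I$-paths with its $J$-paths to form $d$ cycles. Define the parity of a path by the labels of its points. A pairing gives a completion exactly if paired paths have different parities. If $i$ of the $I$-paths are even, there are thus $i!\,(d-i)!\ge d!/2^d\ge(d/2e)^d$ completions.

All completions have the same number of cycles, and hence the same probability. The inputs with a given signature therefore carry at most a fraction $(2eK_0/\sqrt d)^d$ of the probability of its completions. Different signatures with the same trace, colouring, $I$ and $J$ have disjoint sets of completions. So the typical accepted inputs have probability at most
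$$2^{(S+1)r}\binom nd^2\left(\frac{2eK_0}{\sqrt d}\right)^d .$$
For large $L$ we have $(S+1)r\le2n/L^{17}\le d$, as well as $n/d\le64L^3$ and $\sqrt d\ge L^{8.5}/8$. With $\binom nd\le(en/d)^d$, the displayed quantity is at most $\big(O(L^{-2.5})\big)^d<1/4$. ∎

**Theorem 11.** *There is an MSO-sentence $\varphi$ such that, for $\log n\le S\le n/2$, every zero-error algorithm that decides $\varphi$ in space $S$ needs time $\Omega(n\log(n/S))$. This holds on each of the following classes:*

1. *graphs of degree at most two, which have tree width at most two;*
2. *connected structures of tree width at most three.*

*Proof.* Given a signed permutation on $m$ points, take four vertices $v_1,\dots,v_4$ for each point $v$. Add the edges $v_1v_2$ and $v_4\pi(v)_1$. If $x_v=1$, add $v_2v_4$. If $x_v=0$, add $v_2v_3$ and $v_3v_4$. This graph has degree at most two, and it has no cycle of even length exactly if the signed permutation is odd.

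In a graph of degree at most two, an even cycle exists exactly if some nonempty set of vertices induces a 2-regular, 2-colourable subgraph. This is an MSO-property. Isolated vertices pad the graph to the required size. For (2), add a vertex that is adjacent to all others and is marked by a unary predicate, and let $\varphi$ ignore marked vertices.

Every probe to these structures can be answered by one query to the signed permutation. Take a zero-error algorithm with time $T$, and let it reject after $2T$ steps. Fixing its random choices for every step yields a sound program of length $2T$ and width $2^S$. Each odd input is accepted with probability at least $1/2$. As $m=\Theta(n)$, Lemma 10 applies. ∎

## 7 Default Logic and Autoepistemic Logic

Fix a finite set of connectives. We represent instances by the structures of [27]. Their elements are the distinct subformulae and the defaults, together with the negations of justifications and of formulae $\mathsf L\varphi$. Binary relations join each formula to its arguments and each default to its three components. We also join $\mathsf L\varphi$ to $\varphi$. Unary relations identify the kinds of elements and the members of $F$, $F'$, $W$ and $\Sigma$.

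In these structures, bounded degree means that each variable and each subformula is used a bounded number of times. The next lemma follows [27]. We give the argument because groundedness of an extension must be expressed by a least fixed point.

**Lemma 12.** *IMP, EXT and EXP are MSO-definable.*

*Proof.* A *valuation* is a set of subformulae that respects the truth tables of the connectives. This is a first-order condition on the set. By quantifying over valuations we can express that a set of subformulae is satisfiable, or that it entails a given subformula. This defines IMP and the existence of a $\Sigma$-full set.

For $A\subseteq D$, let $W_A$ consist of $W$ and the conclusions of the defaults in $A$. Call $A'\subseteq D$ *$A$-closed* if it contains every default $\frac{\alpha:\beta}{\gamma}\in D$ for which $W_{A'}\models\alpha$ and $W_A\cup\{\beta\}$ is satisfiable. By monotonicity there is a least $A$-closed set $A^*$, and $\Gamma(\mathrm{Th}(W_A))=\mathrm{Th}(W_{A^*})$. Moreover, $A^*$ depends only on $\mathrm{Th}(W_A)$, and every stable extension has the form $\mathrm{Th}(W_A)$. Hence a stable extension exists exactly if some $A$ is the least $A$-closed set. This is an MSO-condition. ∎

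**Theorem 13.** *Each of IMP, EXT and EXP has the following properties, where $n$ is the size of the structure.*

1. *On connected instances of bounded degree and bounded tree width, it is solvable deterministically in time $O(n)$ and space $O(n^\varepsilon)$, for every $\varepsilon>0$.*
2. *On instances of bounded tree width, it has a zero-error algorithm with time $O(n\log(n/S))$ and space $O(S)$, under either condition of Theorem 7.*
3. *If the connectives include $\to$ and $\neg$, then every zero-error algorithm with space $\log n\le S\le n/2$ needs time $\Omega(n\log(n/S))$, for infinitely many $n$. This holds on a class of instances of constant tree width and constant degree, and also on a class of connected instances of constant tree width.*

*Proof.* Parts (1) and (2) follow from Lemma 12 and Theorems 5 and 7. For (3), let $(\pi,x)$ be a signed permutation on $m$ points. Define
$$F=\{\,p_{v,i}\to p'_{v,i},\ \ p'_{v,i}\to p_{\pi(v),\,i\oplus x_v}\mid v\in[m],\ i\in\{0,1\}\,\},\qquad g_v=(p_{v,0}\to p_{v,1}).$$
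If the cycle through $v$ is odd, the implications lead from $p_{v,0}$ to $p_{v,1}$, so $F\models g_v$. If it is even, they do not. Making exactly the variables reachable from $p_{v,0}$ true then satisfies $F$ and falsifies $g_v$. Thus $F\models\{g_v\mid v\in[m]\}$ exactly if $(\pi,x)$ is odd.

For default logic take $W=F$ and
$$D=\left\{\frac{p_{v,0}\to p'_{v,0}\;:\;\neg g_v}{g_v}\;\middle|\;v\in[m]\right\}.$$
A stable extension $E$ contains every $g_v$, since $g_v\notin E$ would put $g_v$ into $\Gamma(E)$. Hence no default applies, and $E=\mathrm{Th}(F)$. Conversely, $\mathrm{Th}(F)$ is a stable extension if it contains every $g_v$.

For autoepistemic logic take $\Sigma=F\cup\{\mathsf Lg_v\mid v\in[m]\}$. A full set cannot contain $\neg\mathsf Lg_v$, because together with $\Sigma$ it would be inconsistent and entail $g_v$. The only remaining candidate is $\{\mathsf Lg_v\mid v\in[m]\}$, which is full exactly if $F$ entails every $g_v$.

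Each of the three structures consists of $m$ blocks of the same constant size, one per point. The only edges that depend on the input join the formula $p'_{v,i}\to p_{\pi(v),i\oplus x_v}$ to its second argument. So the degree is constant, and each probe is answered by one query. Substituting the blocks into a tree decomposition of the cycles of $\pi$ shows that the tree width is constant. Lemma 10 now applies as in the proof of Theorem 11.

To obtain connected instances, add the premises $t\to p_{v,0}$ for all $v$, with one new variable $t$. Since $t$ can be set to false, the answers do not change. The tree width remains constant. ∎

## 8 Conclusion

We have shown that Courcelle's Theorem holds in linear time and space $n^\varepsilon$ simultaneously for connected structures of bounded degree. If either assumption is dropped, the optimal time for the hardest MSO-properties is $\Theta(n\log(n/S))$, for zero-error algorithms and in the ranges of Theorem 7. Linear time then requires $\Omega(n)$ bits. The same picture holds for implication, extension existence and expansion existence.

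Some questions remain open. For unbounded degree we have no matching upper bound when $S$ is below $\sqrt n\log n$. Theorem 7 uses randomness, and Theorem 11 does not cover two-sided error. Finally, the constant in Theorem 5 grows quickly as $\varepsilon$ decreases, and it would be interesting to know whether linear time is possible there with space $n^{o(1)}$.

## A Short Cycles of Random Signed Permutations

We prove Lemma 8 by exposing the arcs of $z$ one at a time. The exposed arcs form odd cycles and $N$ open paths, where an untouched point counts as a path. Here $N$ is $n$ minus the number of exposed arcs.

To complete the input, one chooses a permutation of the $N$ paths and $N$ labels. If this permutation has $c$ cycles, then $2^{N-c}$ labellings make all of them odd. So the permutation of the paths has probability proportional to $\theta^c$. The sum of $\theta^c$ over all permutations of $N$ objects is $\theta(\theta+1)\cdots(\theta+N-1)$.

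It follows that a newly exposed arc at either end of a path closes that path with probability $\theta/(\theta+N-1)$. It joins the path to any specified other path with probability $1/(\theta+N-1)$. As long as $N\ge n/2$, these probabilities are at most
$$\eta:=\frac{2\theta}n=\frac1{2L}\qquad\text{and}\qquad\frac2n ,$$
respectively. Note that $\eta h=\lambda$.

*Proof of Lemma 8 (1).* Put $\rho_i=(n-i)/(\theta+n-1-i)$. These numbers decrease with $i$, and $\rho_i\ge1-\eta$ for $i\le n/2$. By the rule above, the expected number of cycles of length $j\le L$ is
$$\frac\theta j\prod_{i<j}\rho_i\ \ge\ \frac\theta{2j}.$$
So the number $m$ of short cycles has $\mathbb E m\ge(\theta/2)\ln L$.

The expected number of ordered pairs of distinct cycles of lengths $j$ and $l$ is $\frac{\theta^2}{jl}\prod_{i<j+l}\rho_i$. This is at most the product of the two expectations. Hence $\operatorname{Var}m\le\mathbb Em$. Chebyshev's inequality gives $\Pr[m<\mathbb Em/2]\le4/\mathbb Em\le1/8$. ∎

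*Proof of Lemma 8 (2).* First run the decision tree, counting each query as one step. Let $P_1,P_2,\dots$ be the open paths with at least one arc at the end of this run. Their lengths $\ell_1,\ell_2,\dots$ sum to at most $h$.

Then perform one further step for each $P_i$. If $P_i$ was joined to another path in an earlier further step, do nothing. Otherwise keep exposing the arc that leaves the end of its current path, until the path closes or has at least $L$ arcs. In total at most $hL\le n/2$ arcs are exposed.

Every short cycle $C$ with $a(C)>0$ is closed in exactly one step, and no step closes two cycles. Define the *gain* of a step to be $a(C)$ if it closes a short cycle $C$, and zero otherwise. We must bound the sum of the gains and the sum of their squares.

For a query of the tree, the gain and its square have conditional expectation at most $\eta$. Now consider the step for $P_i$, and write $\ell=\ell_i$. At most $h$ open paths contain an arc. So the probability that the step joins another such path and later closes is at most
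$$\binom L2\cdot\frac{2h}n\cdot\eta\le\eta .$$
Otherwise, a cycle closed by the $j$-th exposure of the step has $\ell+j\le L$ arcs, and the gain is $\ell/(\ell+j)$. For each $j$ this has probability at most $\eta$. The conditional expectations of the squared gain and of the gain are thus at most
$$\eta+\eta\sum_{j\ge1}\frac{\ell^2}{(\ell+j)^2}\le2\eta\ell
\qquad\text{and}\qquad
\eta+\eta\sum_{j=1}^{L-\ell}\frac\ell{\ell+j}\le2\eta\ell\ln L .$$
Summed over all steps, the conditional expectations are always at most $3\lambda$ and $3\lambda\ln L$, respectively.

Finally, let $Y_1,Y_2,\dots\in[0,1]$ be any adapted sequence with conditional expectations $y_1,y_2,\dots$. Since $e^Y\le1+2Y$ on $[0,1]$, the variable $\exp(\sum Y_i-2\sum y_i)$ has expectation at most one. Hence $\sum Y_i>2\sum y_i+\lambda$ has probability at most $e^{-\lambda}$. Applying this to the squared gains and to the gains yields the two bounds. ∎
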